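\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[utf8]{inputenc}
\usepackage{times,hyperref}

\title{Sharp smoothing thresholds for the V-cycle with inherited penalty for
  $H^{\mathrm{div}}$-conforming discontinuous Galerkin discretizations of the
  planar Stokes equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\def\T{\mathbb T}
\def\F{\mathbb F}
\def\R{\mathbb R}
\def\Q{\mathbb Q}
\def\Pol{\mathbb P}
\def\Lag{\mathcal L}
\def\bt{\mathbf t}
\def\be{\mathbf e}
\def\dv{\nabla\!\cdot\!}
\newcommand{\en}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\jmp}[1]{[\![#1]\!]}
\newcommand{\mvl}[1]{\{\!\!\{#1\}\!\!\}}
\DeclareMathOperator{\curl}{curl}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\begin{document}
\maketitle

\begin{abstract}
  Kanschat and Mao proposed a vertex patch V-cycle for Raviart--Thomas
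  discretizations of the Stokes equations in which all levels inherit the
  interior penalty of the finest mesh, and each coarsening doubles the number
  of smoothing steps. For parallelogram meshes of convex polygons, divergence
  free iterates and every fixed degree, we determine exactly which growth
  factors give uniform convergence. If the domain is not a parallelogram, no
  factor suffices for $RT_0$, and the least factor is $2^{7/3}$ for $RT_1$, two
  for $RT_2$ and $RT_3$, and one for higher degrees. On these domains the
  contraction number for $RT_1$ with doubling is $1-\Theta(h^{3/7})$, which
  contradicts the convergence theorem stated for the method. Moreover, among
  all choices of smoothing numbers, the cheapest uniformly convergent cycle
  for $RT_1$ with $N$ unknowns costs $\Theta(N^{9/8})$.
\end{abstract}

\section{Introduction}

Divergence conforming discontinuous Galerkin methods~\cite{CKS} suit multigrid
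well, since their divergence free subspaces are nested. Kanschat and
Mao~\cite{KM} combined them with the vertex patch smoother of Arnold, Falk, and
Winther~\cite{AFW}. In their analysis, every level uses the penalty parameter
of the finest level $L$, so level $\ell$ is overpenalized by the factor
$2^{L-\ell}$. They make up for this with $m(\ell)\simeq2^{L-\ell}$ smoothing
steps. Their main theorem asserts uniform convergence of this variable V-cycle
for Raviart--Thomas elements $RT_k$ of arbitrary degree on parallelogram meshes
of convex domains. Their experiments with $RT_1$ and $RT_2$ suggest that a
fixed number of steps would do as well.

We ask how much smoothing this hierarchy needs. For
$m(\ell)\simeq2^{\theta(L-\ell)}$ with $\theta\ge0$, we prove in two dimensions
that the cycle converges uniformly on the divergence free subspace if and only
if $\theta$ is at least the value in the following table.
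\begin{center}
  \begin{tabular}{|l|ccccc|}
    \hline
    &$k=0$&$k=1$&$k=2$&$k=3$&$k\ge4$\\\hline
    the domain is a parallelogram&$\infty$&$1$&$0$&$0$&$0$\\
    it is any other convex polygon&$\infty$&$7/3$&$1$&$1$&$0$\\\hline
  \end{tabular}
\end{center}
Thus the theorem of~\cite{KM} fails for $RT_0$. It also fails for $RT_1$ on
every admissible planar domain other than a parallelogram, for instance on a
regular hexagon cut into three rhombi. In this case no other choice of the
numbers $m(\ell)$ gives uniform convergence at linear cost. For $k\ge2$, on the
other hand, we prove the asserted contraction on the divergence free subspace,
and for $k=2,3$ the growth factor two cannot be lowered in general. Below the
thresholds we find the exact order of deterioration, except for $k=3$.

The cause is the kernel of the penalty term, which consists of the curls of
$C^1$ splines. Two things can go wrong. First, this kernel may not split into
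functions supported on vertex patches. The role of such splittings is known
from Sch\"oberl~\cite{Schoeberl} and Lee, Wu, Xu, and Zikatanov~\cite{LWXZ}.
Recent lower bounds tied to discrete kernels are due to
Bhattacharjee~\cite{Bh}, for additive methods on a fixed space, and to Lee and
Park~\cite{LP}, for multigrid in stress formulations. The proof
in~\cite[Proposition~2.2]{KM} takes a splitting which is stable for the usual
penalty and applies it to the inherited one, and this is where the kernel is
missed. Second, the kernel may not approximate. Collin, Sangalli, and
Takacs~\cite{CST} showed in isogeometric analysis that $C^1$ coupling of two
patches forces extra smoothness of the trace on their interface, and that it
locks splines of maximal smoothness there. Lemma~\ref{lem:trace} is a
quantitative form of their observation. The exponent $7/3$ comes from the two
effects together: coarse levels cannot represent a flow through the interface,
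and fine levels cannot relax it quickly.

For scalar problems, Antonietti, Sarti, and Verani~\cite{ASV} pointed out that
inherited penalties lead to level dependent rates, and Takacs~\cite{Takacs}
gave a sufficient growth of the smoothing numbers for discontinuous multi-patch
splines. The case $k=0$ resembles piecewise constant aggregation~\cite{Braess}.
Cycles which rescale the penalty on each level, as in~\cite{GK,HKXZ}, are
different algorithms, and our lower bounds do not apply to them. We know of no
earlier necessary growth rates or cost bounds for the method of~\cite{KM}.

Sections~\ref{sec:disc} and~\ref{sec:mg} describe the discretization and the
cycle. Section~\ref{sec:analysis} contains the main results,
Theorems~\ref{thm:main} and~\ref{thm:work}. In Section~\ref{sec:ext} we extend
the lower bounds to prisms and to the nearly incompressible problem, and comment
on the experiments of~\cite{KM}. Auxiliary proofs are in the appendices.

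\section{The Stokes problem and its discretization}
\label{sec:disc}

Let $\Omega\subset\R^2$ be a bounded convex polygon, and consider
\begin{gather*}
  -\Delta u+\nabla p=f,\quad \dv u=0\quad\text{in }\Omega,
  \qquad u=0\quad\text{on }\partial\Omega .
\end{gather*}
We assume that $\Omega$ has a conforming mesh $\T_0$ of parallelograms.
Repeated division of each cell into four congruent ones gives meshes $\T_\ell$
with faces $\F_\ell$, boundary faces included. We scale $\Omega$ such that the
mesh sizes are $h_\ell=2^{-\ell}$, denote the finest level by $L\ge3$, and put
\begin{gather*}
  h=h_L,\qquad \rho_\ell=h_\ell/h=2^{L-\ell}.
\end{gather*}
Coordinates $(x,y)\in[0,1]^2$ on a cell are always affine. We write $\|\cdot\|$
for the norm of $L^2(\Omega)$ and $|\cdot|_r$ for the seminorm of $H^r(\Omega)$,
taken cell by cell where necessary. Constants in $\lesssim$ and $\simeq$ may
depend on $\T_0$ and on the parameters $k,\overline\sigma,\eta$ below, and
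under~\eqref{eq:geometric} also on $\theta$ and $m(L)$. They never depend on the
levels. Up to translation and dilation, the hierarchy has only finitely many
local configurations of cells. An argument \emph{by scaling} uses this fact and
the comparison of seminorms with nested kernels in finite dimensions.

Let $\Gamma=\{x_0+y\bt:0\le y\le1\}$ be an interior face of $\T_0$, with
adjacent cells $T^\pm=\{x_0+x\be^\pm+y\bt:0\le x,y\le1\}$. Then
\begin{gather}
  \label{eq:kink}
  \be^++\alpha\be^-=\beta\bt\qquad\text{with }\alpha>0 .
\end{gather}
We call $\Gamma$ a \emph{kink} if $\beta\ne0$. If there is no kink, all cells
have the same two side directions, and the convex set $\Omega$ is a
parallelogram. Conversely, passing repeatedly to the opposite side of a cell
shows that each face is parallel to a boundary face. So if $\Omega$ is a
parallelogram, then $\T_0$ is an affine image of a tensor product grid. Hence
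\emph{$\T_0$ has a kink if and only if $\Omega$ is not a parallelogram}. We
speak of the \emph{locking case} if $k=1$ and there is a kink.

\subsection{The interior penalty form}

Fix $k\ge0$. Let $V_\ell\subset H_0^{\mathrm{div}}(\Omega)$ be the
Raviart--Thomas space with reference shape functions
$\Q_{k+1,k}\times\Q_{k,k+1}$. Let $Q_\ell=\dv V_\ell$ be the pressure space and
$V_\ell^0$ the kernel of the divergence in $V_\ell$. As in~\cite{KM}, all levels
use the mixed form $a(u,v)+(p,\dv v)-(q,\dv u)$ with
\begin{gather*}
  a(u,v)=(\nabla u,\nabla v)_{\T_L}+\sum_{F\in\F_L}\int_F
  \sigma_F\jmp u\cdot\jmp v-\mvl{\partial_nu}\cdot\jmp v
  -\mvl{\partial_nv}\cdot\jmp u .
\end{gather*}
Here $\sigma_F=\overline\sigma/h$ on interior faces. On boundary faces,
$\sigma_F=2\overline\sigma/h$, and both the jump $\jmp\cdot$ and the average
$\mvl\cdot$ mean the trace. The constant $\overline\sigma$ is fixed and large
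enough for the usual uniform coercivity.

\subsection{Stream functions}

Let $S_\ell\subset H^1_0(\Omega)$ be the continuous $\Q_{k+1}$ space on
$\T_\ell$. Then $\curl:S_\ell\to V_\ell^0$ is bijective, and
$b(\phi,\psi)=a(\curl\phi,\curl\psi)$ is a $C^0$ interior penalty form for the
clamped plate~\cite{KS,BS}. Its norm satisfies
\begin{gather}
  \label{eq:norm}
  \en\phi^2:=b(\phi,\phi)\simeq
  |\phi|_2^2+h^{-1}\|\jmp{\nabla\phi}\|_{\F_L}^2,\qquad\phi\in S_L .
\end{gather}
Cellwise integration by parts, an inverse trace inequality and Friedrichs'
inequality give
\begin{gather}
  \label{eq:interp}
  |\phi|_1^2\lesssim\|\phi\|\,\en\phi,\qquad
  \|\phi\|+|\phi|_1\lesssim\en\phi,\qquad\phi\in S_L .
\end{gather}
Let $U(d)$ be the set of points of $\Omega$ within distance $d$ of an interior
face of $\T_0$. For $g\in H^1_0(\Omega)$, the integral of $g^2$ over any line is
at most $2\|g\|\,|g|_1$. Therefore
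\begin{gather}
  \label{eq:strip}
  \|g\|_\Gamma^2\lesssim\|g\|\,|g|_1,\qquad
  \|g\|_{U(d)}^2\lesssim d\,\|g\|\,|g|_1 .
\end{gather}
Finally, the standard estimates for the Lagrange interpolation $\Lag_\ell$ into
$S_\ell$ yield
\begin{gather}
  \label{eq:lagrange}
  \|g-\Lag_\ell g\|\lesssim h_\ell^2|g|_2,\qquad
  \en{\Lag_\ell g}^2\lesssim\rho_\ell|g|_2^2,\qquad g\in H^2_0(\Omega).
\end{gather}

\section{Multigrid method}
\label{sec:mg}

\subsection{The V-cycle and its smoother}

For a vertex $\nu$ of $\T_\ell$, the patch $\Omega_{\ell,\nu}$ is the union of
the cells containing $\nu$. The subspaces of functions supported in it are
$V_{\ell,\nu}$, $Q_{\ell,\nu}$ and $S_{\ell,\nu}$. A smoothing step on level
$\ell$ solves the mixed residual equation in each space
$V_{\ell,\nu}\times Q_{\ell,\nu}$ and adds $\eta$ times the sum of the
solutions to the iterate. The cycle of~\cite{KM} performs $m(\ell)\ge1$ such
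steps on the levels $\ell=L,\dots,1$, solves exactly on level $0$, and performs
$m(\ell)$ steps again for $\ell=1,\dots,L$. We call the numbers $m(\ell)$ a
\emph{schedule}. The geometric schedules are
\begin{gather}
  \label{eq:geometric}
  m(\ell)=\lceil m(L)\,\rho_\ell^\theta\rceil
  \qquad\text{with fixed }\theta\ge0\text{ and fixed }m(L).
\end{gather}
The standard V-cycle has $\theta=0$, and the variable V-cycle has $\theta=1$.

\subsection{The cycle on the divergence free subspace}

Let $P_\ell$ and $P_{\ell,\nu}$ be the $b$-orthogonal projections of $S_L$ onto
$S_\ell$ and $S_{\ell,\nu}$. Define
\begin{gather*}
  D_\ell=\eta\sum_\nu P_{\ell,\nu},\qquad
  G_0=P_0,\qquad G_\ell=I-(I-D_\ell)^{m(\ell)}\quad(\ell\ge1),\\
  E=(I-G_0)(I-G_1)\cdots(I-G_L).
\end{gather*}
Adjoints and operator inequalities refer to $b$. By~\eqref{eq:norm} and finite
overlap, we can fix $\eta>0$, independently of the levels, such that
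$D_\ell\le I$. Then $0\le G_\ell\le P_\ell$. The patch spaces span $S_\ell$, so
$D_\ell$ and $G_\ell$ are invertible on $S_\ell$. Put
\begin{gather*}
  \delta_L=\en{E^*E}=\en E^2<1,\qquad \kappa_L=\frac1{1-\delta_L}\ge1 .
\end{gather*}

\begin{lemma}
  \label{lem:reduction}
  If the velocity error is $\curl\phi$ with $\phi\in S_L$, then after one cycle
  it is $\curl E^*E\phi$, whatever the pressure error. In particular, the mixed
  iteration has spectral radius at least $\delta_L$, and thus contraction number
  at least $\delta_L$ in every norm.
\end{lemma}

\begin{proof}
  Patches are star-shaped and have connected complement in $\R^2$. Hence
  $V_{\ell,\nu}\cap V_\ell^0=\curl S_{\ell,\nu}$. If the velocity error is
  divergence free, so is each local correction, because
  $\dv V_{\ell,\nu}=Q_{\ell,\nu}$. Testing with $\curl S_{\ell,\nu}$ removes the
  pressures and identifies this correction as $\curl P_{\ell,\nu}\phi$. The same
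  holds on level $0$. So $V_L^0\times Q_L$ is invariant, and the map induced on
  its first factor is similar to $E^*E$.
\end{proof}

Thus $\delta_L$ is the contraction number of the velocity in the energy norm
for divergence free initial guesses, such as zero.

\section{Convergence analysis}
\label{sec:analysis}

The assumptions of Sections~\ref{sec:disc} and~\ref{sec:mg} are in force
throughout: $\Omega$ is convex and planar, the cells are parallelograms, and the
penalty is inherited. We write $x_+=\max\{x,0\}$.

\begin{theorem}
  \label{thm:main}
  For the geometric schedule~\eqref{eq:geometric} the following holds.
  \begin{enumerate}
  \item If $k=0$, then $\kappa_L\simeq h^{-4/(4+\theta)}$.
  \item If $\Omega$ is a parallelogram, then $\kappa_L\simeq h^{-(1-\theta)_+}$
    for $k=1$, and $\kappa_L\simeq1$ for $k\ge2$.
  \item If $\Omega$ is not a parallelogram and $k=1$, then
    $\kappa_L\simeq h^{-\gamma(\theta)}$, where
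    \begin{gather*}
      \gamma(\theta)=
      \begin{cases}
        (6-3\theta)/(6+\theta),&0\le\theta\le1,\\
        (21-9\theta)/(25+3\theta),&1\le\theta\le7/3,\\
        0,&\theta\ge7/3 .
      \end{cases}
    \end{gather*}
    In particular, $\kappa_L\simeq h^{-3/7}$ for the variable V-cycle.
  \item If $\Omega$ is not a parallelogram, then
    $\kappa_L\simeq h^{-(1-\theta)_+}$ for $k=2$, and $\kappa_L\simeq1$ for
    $k\ge4$. For $k=3$ we have $\kappa_L\simeq1$ if $\theta\ge1$, and
    $L\lesssim\kappa_L\lesssim h^{\theta-1}$ if $\theta<1$.
  \end{enumerate}
\end{theorem}

\begin{proof}
  We combine Propositions~\ref{prop:lower}, \ref{prop:duality}
  and~\ref{prop:sub} below. For $k\ge1$, Proposition~\ref{prop:duality} gives
  $\kappa_L\lesssim1+\max_\ell\rho_\ell^{7/3-\theta}$ in the locking case and
  $\kappa_L\lesssim1+\max_\ell\tau_\ell\rho_\ell^{-\theta}$ otherwise, with
  $\tau_\ell$ from~\eqref{eq:tau}. This proves all upper bounds except those for
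  $k=0$ and for the locking case with $\theta<7/3$. These two are
  Proposition~\ref{prop:sub}.

  The sums in Proposition~\ref{prop:lower} are geometric, and
  $\mu_i(j)\simeq\rho_j^{\theta-1}h_j^{i+1}$. Parts (b) and (d) give
  $\kappa_L\gtrsim h^{\theta-1}$. Part (e) gives $\kappa_L\gtrsim L$ for
  $\theta<1$. In part (a), choose $j$ with $\rho_j\simeq h^{-4/(4+\theta)}$. Both
  terms are then of order $h^{4/(4+\theta)}$. In the locking case with
  $\theta<7/3$, put
  \begin{gather}
    \label{eq:XY}
    \vartheta=\min\{\theta-1,\tfrac34(\theta-1)\}\in[-1,1),\qquad
    X_\ell=\rho_\ell h_\ell^3,\qquad Y_\ell=\rho_\ell^{-\vartheta}h_\ell^{-3}.
  \end{gather}
  Part (c) reads $\kappa_L^{-1}\lesssim X_j^{-1}+Y_j^{-1}$. Since
  $h_j=\rho_jh$, we can choose $j$ with
  \begin{gather}
    \label{eq:balance}
    \rho_j\simeq h^{-6/(7+\vartheta)},\qquad
    X_j\simeq Y_j\simeq h^{-3(1-\vartheta)/(7+\vartheta)}=h^{-\gamma(\theta)} .
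  \end{gather}
  The remaining lower bounds say only that $\kappa_L\gtrsim1$.
\end{proof}

The number of unknowns is of order $N=4^L$, and the number of patch solves in
one cycle is of order $W=\sum_{\ell=1}^Lm(\ell)4^\ell$.

\begin{theorem}
  \label{thm:work}
  Let $k=1$, and let $\Omega$ not be a parallelogram. Every schedule satisfies
  \begin{gather*}
    \kappa_L\gtrsim\bigl(N^{9/8}/W\bigr)^{12/31}.
  \end{gather*}
  Hence $W\lesssim N$ implies $\kappa_L\gtrsim h^{-3/31}$, and uniform
  convergence requires $W\gtrsim N^{9/8}$. Conversely, the schedule
  $m(\ell)=\lceil\rho_\ell\min\{\rho_\ell^{4/3},h_\ell^{-4}\}\rceil$ has
  $\kappa_L\lesssim1$ and $W\lesssim N^{9/8}$.
\end{theorem}

\begin{proof}
  For the lower bound we may assume $N\le W\le N^{9/8}$. Then there is a level
  $2\le j<L$ with $h_j\simeq(h/W^3)^{1/31}$. As $\mu_3(j)\le hh_j^5W$,
  Proposition~\ref{prop:lower}(c) gives
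  $\kappa_L^{-1}\lesssim h^{27/31}W^{12/31}$, which is the claim. The stated
  schedule has $t_\ell\ge\min\{s_\ell,1\}$ in Proposition~\ref{prop:duality}, so
  $\kappa_L\lesssim1$. Its work on level $\ell$ is of order
  $\min\{h^{-7/3}h_\ell^{1/3},h^{-1}h_\ell^{-5}\}$. This is of order $h^{-9/4}$
  where $h_\ell\simeq h^{1/4}$ and decays geometrically in both directions.
\end{proof}

\subsection{Lower bounds}

A convergent cycle provides stable splittings. The following form of this
principle, in which all levels up to $j$ are merged, is proved in
Appendix~\ref{app:algebra}.

\begin{proposition}
  \label{prop:necessary}
  Let $0\le j<L$. Every $v\in S_L$ can be written as $v=w+r$ with $w\in S_j$ and
  $r=\sum_{\ell>j}\sum_\nu\phi_{\ell,\nu}$, where
  $\phi_{\ell,\nu}\in S_{\ell,\nu}$ and
  \begin{gather}
    \label{eq:necessary}
    \en w^2+\sum_{\ell>j}\frac1{\eta\,m(\ell)}\sum_\nu\en{\phi_{\ell,\nu}}^2
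    \le4\kappa_L\en v^2 .
  \end{gather}
\end{proposition}

We now show that the penalty keeps the terms of such a splitting small.

\begin{lemma}
  \label{lem:patch}
  If $k\le1$, then $\|\phi\|^2\lesssim hh_\ell^3\en\phi^2$ for all
  $\phi\in S_{\ell,\nu}$.
\end{lemma}

\begin{proof}
  Suppose that $\jmp{\nabla\phi}=0$ on all faces. On a cell of the patch, with
  $\nu$ as origin, $\phi$ and $\nabla\phi$ vanish on the sides $x=1$ and $y=1$.
  Thus $\phi=\phi(\nu)(1-x)^2(1-y)^2$. If $\nu\in\partial\Omega$, then
  $\phi(\nu)=0$. Otherwise $\nu$ is an extremum of the $C^1$ function $\phi$, and
  $\nabla\phi(\nu)=0$ gives $\phi(\nu)=0$ again. So $\phi=0$. By scaling,
  $\|\phi\|^2\lesssim h_\ell^3\|\jmp{\nabla\phi}\|^2_{\F_\ell}$ on
  $S_{\ell,\nu}$, and~\eqref{eq:norm} applies.
\end{proof}

\begin{lemma}
  \label{lem:trace}
  Let $\Gamma$ be a kink, $\phi\in S_\ell$ and $g(y)=\phi(x_0+y\bt)$. Denote by
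  $[\cdot]_i$ the jump at the knot $y_i=ih_\ell\in(0,1)$. Then
  \begin{gather}
    \label{eq:trace}
    \sum_i\bigl([g']_i^2+h_\ell^2[g'']_i^2\bigr)
    \lesssim\rho_\ell^{-1}\en\phi^2 .
  \end{gather}
  Assume in addition that $\ell\ge3$ and $\phi\in S_{\ell,\nu}$, where
  $\nu\in\Gamma$ has parameter in $[\frac14,\frac34]$. If $k\le2$, then
  $\|g\|_\infty^2\lesssim hh_\ell\en\phi^2$. If $k=3$, then
  $|g'(y_i\pm)|^2\lesssim\rho_\ell^{-1}\en\phi^2$ at every knot.
\end{lemma}

\begin{proof}
  Let $\nabla\phi^\pm$ be the traces on $\Gamma$ from $T^\pm$, and let
  $g^\pm=\be^\pm\cdot\nabla\phi^\pm$. By~\eqref{eq:kink},
  \begin{gather}
    \label{eq:gluing}
    g^++\alpha g^--\beta g'=\be^+\cdot(\nabla\phi^+-\nabla\phi^-)=:\chi .
  \end{gather}
  Let $F_i^\pm$ be the face of $\T_\ell$ which leaves $\Gamma$ at $y_i$ in the
  direction $\be^\pm$. Since $\phi$ is continuous across it, $[g^\pm]_i=0$.
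  Moreover, $[(g^\pm)']_i$ is up to sign the derivative of
  $\bt\cdot\jmp{\nabla\phi}$ along $F_i^\pm$ at its end point.
  From~\eqref{eq:gluing},
  \begin{gather*}
    \beta[g']_i=-[\chi]_i,\qquad
    \beta[g'']_i=[(g^+)']_i+\alpha[(g^-)']_i-[\chi']_i .
  \end{gather*}
  As $\beta\neq0$, inverse inequalities bound the $i$th term
  of~\eqref{eq:trace} by a multiple of
  $h_\ell^{-1}\sum_F\|\jmp{\nabla\phi}\|_F^2$, where $F$ runs over the four faces
  at $y_i$. Summation and~\eqref{eq:norm} give~\eqref{eq:trace}.

  For a patch function, $g$ is a continuous spline of degree $k+1$ supported on
  two intervals, which we map to $[-1,0]$ and $[0,1]$. Suppose that $k\le3$ and
  that the left side of~\eqref{eq:trace} vanishes. Then $g\in C^2$, and its
  pieces are $(1+y)^3(c_1+c_2y)$ and $(1-y)^3(c_3+c_4y)$. Matching them at $0$
  gives $g=c_1(1-|y|)^3(1+3|y|)$. The derivative of this function vanishes at all
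  knots, and for $k\le2$ we must have $c_1=0$. Both claims now follow
  from~\eqref{eq:trace} by scaling.
\end{proof}

\begin{proposition}
  \label{prop:lower}
  Put $\mu_i(j)=\sum_{\ell=j+1}^Lm(\ell)\,h\,h_\ell^i$. For every schedule and
  all $2\le j<L$,
  \begin{align*}
    \text{\rm(a)}\quad&\kappa_L^{-1}\lesssim\rho_j^{-1}+\mu_3(j)
    &&\text{if $k=0$},\\
    \text{\rm(b)}\quad&\kappa_L^{-1}\lesssim\mu_3(0)
    &&\text{if $k=1$},\\
    \text{\rm(c)}\quad&\kappa_L^{-1}\lesssim hh_j^{-4}
      +\min\{\mu_2(j),\mu_3(j)^{3/4}\}
    &&\text{if $k=1$ and there is a kink},\\
    \text{\rm(d)}\quad&\kappa_L^{-1}\lesssim\mu_2(2)
    &&\text{if $k=2$ and there is a kink},\\
    \text{\rm(e)}\quad&\kappa_L^{-1}\lesssim
      L^{-1}\bigl(1+\textstyle\sum_{\ell=1}^L m(\ell)/\rho_\ell\bigr)
    &&\text{if $k=3$ and there is a kink}.
  \end{align*}
\end{proposition}

\begin{proof}
  We may assume that $L$ is large. Fix
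  $0\ne\zeta\in C_c^\infty(\frac14,\frac12)$. In the coordinates of a cell
  $T\in\T_0$, and with the trace $g$ of $\phi$ on a kink $\Gamma$, define
  \begin{gather*}
    \lambda_T(\phi)=\int_0^1\!\!\int_0^1\phi\,\zeta^{(4)}(x)\zeta(y)\,dx\,dy,
    \qquad
    \lambda_\Gamma(\phi)=\int_0^1g\,\zeta^{(4)}\,dy .
  \end{gather*}
  For either functional $\lambda$, choose $z\in C_c^\infty(\Omega)$ with
  $\lambda(z)=2$, and let $v=\Lag_Lz$. Then $\lambda(v)\ge1$ and
  $\en v\lesssim1$. Split $v=w+r$ by Proposition~\ref{prop:necessary}, so that
  \begin{gather}
    \label{eq:test}
    1\lesssim\lambda(w)^2+\lambda(r)^2,\qquad
    \en w^2+\en r^2\lesssim\kappa_L .
  \end{gather}
  For $k\le1$, finite overlap, Lemma~\ref{lem:patch}, the Cauchy--Schwarz
  inequality and~\eqref{eq:necessary} give
  \begin{gather}
    \label{eq:r0}
    \|r\|^2\lesssim\Bigl(\sum_{\ell>j}
    \bigl(hh_\ell^3\textstyle\sum_\nu\en{\phi_{\ell,\nu}}^2\bigr)^{1/2}\Bigr)^2
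    \lesssim\kappa_L\,\mu_3(j).
  \end{gather}
  Next let $k\le2$ and $j\ge2$. The value $\lambda_\Gamma(\phi_{\ell,\nu})$ is
  zero unless $\nu$ is one of the $O(h_\ell^{-1})$ vertices on $\Gamma$ with
  parameter in $[\frac14,\frac12]$. For these, Lemma~\ref{lem:trace} gives
  $\lambda_\Gamma(\phi_{\ell,\nu})^2\lesssim hh_\ell^3\en{\phi_{\ell,\nu}}^2$.
  Hence
  \begin{gather}
    \label{eq:r1}
    \lambda_\Gamma(r)^2\lesssim\kappa_L\,\mu_2(j).
  \end{gather}

  (a) The function $w$ is piecewise linear in $x$, with knots $x_i=ih_j$. Two
  integrations by parts give
  $\lambda_T(w)=\sum_i\zeta''(x_i)\int[\partial_xw]_i\,\zeta\,dy$. So
  $\lambda_T(w)^2\lesssim h_j^{-1}\|\jmp{\nabla w}\|_{\F_j}^2
  \lesssim\rho_j^{-1}\kappa_L$. Combine this with~\eqref{eq:test}
  and~\eqref{eq:r0}.

  (b) Split with $j=0$. Then $\lambda_T(w)=0$, and~\eqref{eq:r0} gives the claim.

  (c) The trace $g$ of $w$ is continuous and piecewise quadratic. Therefore
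  \begin{gather*}
    \lambda_\Gamma(w)=\sum_i\bigl([g']_i\,\zeta''(y_i)-[g'']_i\,\zeta'(y_i)\bigr),
  \end{gather*}
  and~\eqref{eq:trace} gives
  $\lambda_\Gamma(w)^2\lesssim h_j^{-3}\rho_j^{-1}\kappa_L=hh_j^{-4}\kappa_L$.
  For $r$ we have~\eqref{eq:r1}. By~\eqref{eq:strip}, \eqref{eq:interp}
  and~\eqref{eq:r0} we also have
  \begin{gather*}
    \lambda_\Gamma(r)^2\lesssim\|r\|\,|r|_1\lesssim\|r\|^{3/2}\en r^{1/2}
    \lesssim\kappa_L\,\mu_3(j)^{3/4}.
  \end{gather*}

  (d) Split with $j=2$. The trace of $w$ is a cubic on $(\frac14,\frac12)$, so
  $\lambda_\Gamma(w)=0$. Now use~\eqref{eq:r1}.

  (e) Here we take $\lambda(\phi)=g'(\frac12+)$ and $j=2$. On the fixed space
  $S_2$ we have $|\lambda(w)|\lesssim|w|_1\lesssim\en w$. On each level
  $\ell\ge3$ only two patches contribute to $\lambda(r)$. So
  Lemma~\ref{lem:trace} and~\eqref{eq:necessary} show that
  \begin{gather*}
    \lambda(v)^2\lesssim\kappa_L
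    \Bigl(1+\sum_\ell m(\ell)/\rho_\ell\Bigr)\en v^2
    \qquad\text{for all }v\in S_L .
  \end{gather*}
  Put the origin at the midpoint of $\Gamma$. Let $z_0\in C_c^\infty(\Omega)$
  coincide near $0$ with a linear function satisfying $\bt\cdot\nabla z_0=1$, and
  let $z=\sum_{i=0}^{L-i_0}2^{-i}z_0(2^i\,\cdot)$. We fix $i_0$ so large that all
  terms are linear on the cells of $\T_L$ containing $0$. The Hessians of the
  terms have equal norms and are supported in annuli of bounded overlap. Thus
  $v=\Lag_Lz$ has $\en v^2\lesssim L$ and $\lambda(v)=L-i_0+1$.
\end{proof}

\subsection{Upper bounds}

Define
\begin{gather}
  \label{eq:tau}
  \tau_\ell=
  \begin{cases}
    1&\text{if $k\ge4$, or if $k\ge2$ and there is no kink},\\
    \rho_\ell&\text{otherwise},
  \end{cases}
\end{gather}
and the two lengths
\begin{gather*}
  t_\ell=h_\ell\bigl(m(\ell)/\tau_\ell\bigr)^{1/4},\qquad
  s_\ell=
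  \begin{cases}
    h_\ell\,\rho_\ell^{1/3}&\text{in the locking case},\\
    h_\ell&\text{otherwise}.
  \end{cases}
\end{gather*}
In the estimates below, $t_\ell$ is the wavelength up to which the smoother
acts. For $k\ge1$, $s_\ell$ is the wavelength from which on $S_\ell$
approximates in energy.

\begin{lemma}
  \label{lem:split}
  Every $\phi\in S_\ell$ is a sum of functions $\phi_\nu\in S_{\ell,\nu}$ with
  \begin{gather*}
    \sum_\nu\en{\phi_\nu}^2\lesssim\en\phi^2+\tau_\ell h_\ell^{-4}\|\phi\|^2 .
  \end{gather*}
\end{lemma}

\begin{proof}
  For $\tau_\ell=\rho_\ell$, use the nodal basis and inverse inequalities. In the
  other cases we split $\phi$ into vertex, face and cell pieces, each lying in a
  patch space. Each piece will depend linearly and locally on $\phi$, and it will
  have no gradient jumps if $\phi$ has none nearby. By scaling, its jumps are
  then bounded by the nearby jumps of $\phi$, and its $H^2$ seminorm by
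  $h_\ell^{-2}$ times the local $L^2$ norm of $\phi$. The claim follows
  from~\eqref{eq:norm}.

  Let $H_0,H_1$ be the cubics with $H_i^{(j)}(0)=\delta_{ij}$ and
  $H_i^{(j)}(1)=0$ for $j=0,1$. On a cell $T$ with the vertex $\nu$ as origin,
  put
  \begin{gather*}
    B=\sum_{i,j=0}^1\partial_x^i\partial_y^j\phi_{|T}(0)\,H_i(x)H_j(y).
  \end{gather*}
  If there is no kink, $B$ defines the vertex piece, as in the
  Bogner--Fox--Schmit element.

  If there is a kink and $k\ge4$, we use the edge data of the $\Q_5$ element
  of~\cite{BS}. Let $a_0$ be the quintic which has the same 2-jet at $0$ as
  $\phi(\cdot,0)$ and a triple zero at $1$. Let $a_n$ be the cubic which has the
  same 1-jet at $0$ as $\partial_n\phi_{|T}(\cdot,0)$ and a double zero at $1$.
  Write $\partial_y=c_1\partial_n+c_2\partial_x$ and put $a_1=c_1a_n+c_2a_0'$.
  Define $\tilde a_0,\tilde a_1$ in the same way on the side $x=0$. The vertex
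  piece on $T$ is
  \begin{gather*}
    \sum_{i=0}^1\bigl(a_i(x)H_i(y)+\tilde a_i(y)H_i(x)\bigr)-B\in\Q_5 .
  \end{gather*}
  On $y=0$ it has trace $a_0$ and normal derivative $a_n$, and likewise on $x=0$.
  It vanishes with its gradient on the other two sides. So it belongs to
  $S_{\ell,\nu}$ and has no jumps if $\phi$ has none on the faces containing
  $\nu$.

  In both cases, let $r$ be $\phi$ minus all vertex pieces. Then $r$, $r_x$,
  $r_y$ and $r_{xy}$ vanish at all corners of all cells. For a face $F$, define
  the face piece as $r(x,0)H_0(y)+r_y(x,0)H_1(y)$ on each adjacent cell, in
  coordinates with $F=\{y=0\}$. Its value and gradient agree with those of $r$ on
  $F$ and vanish on the other sides. What remains of $r$ vanishes with its
  gradient on all faces, and we split it cell by cell.
\end{proof}

This lemma gives the following criterion, proved in
Appendix~\ref{app:algebra}.

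\begin{proposition}
  \label{prop:sufficient}
  Suppose that for each $v\in S_L$ there are $w_\ell\in S_\ell$ with $w_L=v$ and
  \begin{gather*}
    \sum_{\ell=0}^{L}\en{P_\ell v-w_\ell}^2
    +\sum_{\ell\ge1,\ t_\ell<1}t_\ell^{-4}\|w_\ell-w_{\ell-1}\|^2\le K\en v^2 .
  \end{gather*}
  Then $\kappa_L\lesssim1+K$.
\end{proposition}

We build the functions $w_\ell$ with two families of operators, constructed in
Appendix~\ref{app:approx}. Let $Z^1=H^1_0(\Omega)$, $Z^2=H^2_0(\Omega)$ and
$Z^3=H^3(\Omega)\cap H^2_0(\Omega)$.

\begin{lemma}
  \label{lem:approx}
  {\rm(a)} For $s>0$ there are linear maps $M_s:Z^1\to Z^3$, with $M_s=0$ for
  $s\ge\frac12$, such that for $g\in Z^r$, $r=1,2,3$, and $d>0$,
  \begin{gather*}
    |g-M_sg|_i\lesssim s^{r-i}|g|_r\quad(0\le i\le r),\qquad
    |M_sg|_i\lesssim s^{r-i}|g|_r\quad(r\le i\le3),\\
    |M_sg|_{3,U(d)}^2\lesssim d\,s^{2r-7}|g|_r^2 .
  \end{gather*}
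  For $v\in S_L$ we have $|M_hv|_2+h^{-2}\|v-M_hv\|\lesssim\en v$.

  {\rm(b)} For $k\ge1$ there are linear maps $J_\ell:Z^3\to S_\ell$ with
  $|z-J_\ell z|_i\lesssim h_\ell^{3-i}|z|_3$ for $0\le i\le3$. Outside the locking
  case, $\jmp{\nabla J_\ell z}=0$. In the locking case there is a constant $c_0$
  with
  \begin{gather*}
    h^{-1}\|\jmp{\nabla J_\ell z}\|_{\F_\ell}^2
    \lesssim\rho_\ell h_\ell^2\,|z|^2_{3,U(c_0h_\ell)} .
  \end{gather*}
\end{lemma}

\begin{proposition}
  \label{prop:duality}
  For $k\ge1$ and every schedule,
  \begin{gather*}
    \kappa_L\lesssim1+\max\{(s_\ell/t_\ell)^4:1\le\ell\le L,\ t_\ell<1\},
  \end{gather*}
  where an empty maximum is zero.
\end{proposition}

\begin{proof}
  Let $\Pi_\ell=J_\ell M_{s_\ell}$. We have $s_\ell\ge h_\ell$, and
  $\rho_\ell h_\ell^3=s_\ell^3$ in the locking case. So Lemma~\ref{lem:approx}
  gives $h^{-1}\|\jmp{\nabla\Pi_\ell g}\|_{\F_\ell}^2\lesssim
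  s_\ell^{2r-4}|g|_r^2$ for $g\in Z^r$, and
  \begin{align}
    \label{eq:P1}
    \en{\Pi_\ell g}+s_\ell^{-2}\|g-\Pi_\ell g\|
    &\lesssim s_\ell^{-1}|g|_1,&&g\in Z^1,\\
    \label{eq:P2}
    |b(z-\Pi_\ell z,\phi)|
    &\lesssim s_\ell|z|_3\en\phi,&&z\in Z^3,\ \phi\in S_L .
  \end{align}
  For~\eqref{eq:P2} we used that, by the trace inequality on the cells of $\T_L$,
  \begin{gather*}
    |b(e,\phi)|\lesssim
    \bigl(|e|_2+h|e|_3+h^{-1/2}\|\jmp{\nabla e}\|_{\F_L}\bigr)\en\phi,
    \qquad e\in Z^3+S_L .
  \end{gather*}

  Let $v\in S_L$ and $\psi_j=(P_j-P_{j-1})v$ for $j\ge1$. On a convex polygon,
  $\Delta^2$ is an isomorphism from $Z^3$ onto $H^{-1}(\Omega)$,
  see~\cite[Chapter~7]{Grisvard}. Choose $z\in Z^3$ with
  $\Delta^2z=-\Delta\psi_j$, so that $|z|_3\lesssim|\psi_j|_1$. Cellwise
  integration by parts gives
  $b(z,\phi)=-(\nabla\Delta z,\nabla\phi)=(\nabla\psi_j,\nabla\phi)$ for
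  $\phi\in S_L$. Since $\psi_j$ is $b$-orthogonal to $S_{j-1}$,
  \begin{gather*}
    |\psi_j|_1^2=b(z-\Pi_{j-1}z,\psi_j)\lesssim s_j|\psi_j|_1\en{\psi_j}.
  \end{gather*}
  Now put $w_\ell=P_\ell v+\Pi_\ell(v-P_\ell v)$. By~\eqref{eq:P1},
  \begin{gather*}
    \en{P_\ell v-w_\ell}+s_\ell^{-2}\|v-w_\ell\|
    \lesssim s_\ell^{-1}|v-P_\ell v|_1
    \lesssim\sum_{j>\ell}\frac{s_j}{s_\ell}\en{\psi_j}.
  \end{gather*}
  As $s_j/s_\ell\le2^{\ell-j}$, the squares of the right sides sum to at most
  $\sum_j\en{\psi_j}^2\le\en v^2$. Since $s_{\ell-1}\simeq s_\ell$,
  Proposition~\ref{prop:sufficient} gives the claim.
\end{proof}

\begin{proposition}
  \label{prop:sub}
  For the schedule~\eqref{eq:geometric}, we have
  $\kappa_L\lesssim h^{-4/(4+\theta)}$ if $k=0$, and
  $\kappa_L\lesssim h^{-\gamma(\theta)}$ in the locking case with $\theta<7/3$.
\end{proposition}

\begin{proof}
  Let $\en v=1$ and $g=M_hv$. On a level $0\le\ell<L$ write
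  $t=h_\ell\rho_\ell^{(\theta-1)/4}$. This is comparable to $t_{\ell+1}$, and to
  $t_\ell$ if $\ell\ge1$. By Proposition~\ref{prop:sufficient} it suffices to
  choose $w_\ell\in S_\ell$ and bound the sum of
  \begin{gather*}
    K_\ell=1+\en{w_\ell}^2+t^{-4}\|v-w_\ell\|^2,\qquad0\le\ell<L .
  \end{gather*}

  Let $k=0$, and choose $j$ with $\rho_j\simeq h^{-4/(4+\theta)}$. For
  $\ell\ge j$, take $w_\ell=\Lag_\ell g$. Then $K_\ell\lesssim\rho_\ell$
  by~\eqref{eq:lagrange}. For $\ell<j$, take $w_\ell=0$. Then
  $K_\ell\lesssim1+\rho_\ell^{-3-\theta}h^{-4}$. The sum is
  $O(L+h^{-4/(4+\theta)})$, as required.

  In the locking case we approximate $g$ on the scale $d=\max\{t,h_\ell\}$ away
  from the coarse faces, and on a scale $s\ge d$ next to them. Let $\chi$ be a
  smooth function which is one on $U(c_0d)$ and zero outside $U(2c_0d)$, with
  derivatives of order $i\le3$ bounded by $Cd^{-i}$. Put
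  \begin{gather*}
    \psi=M_dg-M_sg,\qquad z=M_dg-\chi\psi\in Z^3,\qquad w_\ell=J_\ell z .
  \end{gather*}
  Lemma~\ref{lem:approx} gives $|\psi|_i\lesssim s^{2-i}$ for $i\le2$ and
  $|\psi|_3\lesssim d^{-1}$. By~\eqref{eq:strip}, applied to $\psi$ and
  $\nabla\psi$,
  \begin{gather*}
    \|\psi\|^2_{U(2c_0d)}\lesssim ds^3,\qquad
    |\psi|^2_{1,U(2c_0d)}\lesssim ds .
  \end{gather*}
  The product rule now yields $d^{2i-4}|\chi\psi|_i^2\lesssim(s/d)^3$ for
  $i\le3$. Therefore
  \begin{gather*}
    d^{-4}\|v-z\|^2+|z|_2^2+d^2|z|_3^2\lesssim(s/d)^3 .
  \end{gather*}
  As $h_\ell\le d$, the same bound holds for
  $d^{-4}\|v-w_\ell\|^2+|w_\ell|_2^2$. On $U(c_0h_\ell)$ we have $z=M_sg$. So the
  penalty term of $w_\ell$ is $O(\rho_\ell h_\ell^3s^{-3})$, and it is zero if
  $s\ge\frac12$. In the notation~\eqref{eq:XY} we have $dt^{-4}=Y_\ell$, and thus
  \begin{gather*}
    K_\ell\lesssim Y_\ell s^3+X_\ell s^{-3},
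  \end{gather*}
  where the last term is absent for $s\ge\frac12$.

  Take $j$ from~\eqref{eq:balance}. For $\ell\ge j$, choose
  $s=(X_\ell/Y_\ell)^{1/6}=h_\ell\rho_\ell^{(1+\vartheta)/6}$. This is at least
  $d=h_\ell\rho_\ell^{\vartheta_+/3}$ because $|\vartheta|\le1$, and it gives
  $K_\ell\lesssim(X_\ell Y_\ell)^{1/2}=\rho_\ell^{(1-\vartheta)/2}$. For
  $\ell<j$, choose $s=\max\{d,1\}$. If $d>1$, then $d=t$ and $Y_\ell d^3=1$. So in
  any case $K_\ell\lesssim1+Y_\ell=1+\rho_\ell^{-3-\vartheta}h^{-3}$. Summing the
  two geometric series gives
  $\sum_\ell K_\ell\lesssim L+h^{-\gamma(\theta)}\lesssim h^{-\gamma(\theta)}$.
\end{proof}

\section{Extensions and comparison with experiments}
\label{sec:ext}

The results of~\cite{KM} are stated also in three dimensions, and also for the
nearly incompressible form
$A_\varepsilon(u,v)=a(u,v)+\varepsilon^{-1}(\dv u,\dv v)$, uniformly in
$\varepsilon$. The counterexamples carry over to both settings.

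\begin{corollary}
  \label{cor:ext}
  {\rm(a)} Proposition~\ref{prop:lower} and the lower bounds of
  Theorem~\ref{thm:main} hold for the three-dimensional cycle on
  $\Omega\times(0,1)$ with coarse cells $T\times[0,1]$, $T\in\T_0$.

  {\rm(b)} Let $\delta_{L,\varepsilon}$ be the contraction number, in the energy
  norm, of the cycle for $A_\varepsilon$ on the spaces $V_\ell$. Then
  $\liminf_{\varepsilon\to0}\delta_{L,\varepsilon}\ge\delta_L$.
\end{corollary}

\begin{proof}
  (a) The arguments for Lemma~\ref{lem:reduction} and
  Proposition~\ref{prop:necessary} apply to the divergence free velocities on the
  prism. The average $u\mapsto\int_0^1(u_1,u_2)\,dx_3$ maps those of level $\ell$
  into $V_\ell^0$ and is bounded in energy. It maps patch functions to patch
  functions, and for these it gains a factor $h_\ell$ in the squared norm. This
  factor compensates for summing over the $O(h_\ell^{-1})$ patches above a planar
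  vertex. A bounded right inverse on level $L$ is $u\mapsto(\xi(x_3)u,0)$, where
  $\xi$ is the piecewise mean of $6x_3(1-x_3)$. Indeed, the jumps and boundary
  values of $\xi$ are $O(h)$. Hence the planar splitting~\eqref{eq:necessary}
  exists with a multiple of the three-dimensional $\kappa_L$. The proof of
  Proposition~\ref{prop:lower} uses nothing else about the cycle.

  (b) Fix $L$ and $u\in V_L^0$. Let $V$ be $V_0$ or a patch space. Let $e$ be the
  difference of the $A_\varepsilon$-orthogonal projections of $u$ onto $V$ and
  onto $V\cap V_L^0$. Then $e$ is $a$-orthogonal to $V\cap V_L^0$, so
  $a(e,e)\le C_L\|\dv e\|^2\le C_L\varepsilon A_\varepsilon(e,e)$. From
  $A_\varepsilon(e,e)=a(u,e)$ we get
  $A_\varepsilon(e,e)\le C_L\varepsilon\,a(u,u)$. The error operator of the cycle
  is a fixed polynomial in projections of $A_\varepsilon$-norm at most one. Its
  value at $u$ therefore differs from that of the Stokes cycle by
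  $O(\varepsilon^{1/2})$ in this norm.
\end{proof}

Table~2 of~\cite{KM} shows almost constant iteration counts for the standard
V-cycle with $RT_1$ on a square, whereas Theorem~\ref{thm:main} gives
$\kappa_L\simeq h^{-1}$. The right hand side specified there is
$f=(1,1)=\nabla(x_1+x_2)$. It vanishes on $V_L^0$, so the discrete velocity is
zero. The initial guess is not reported. If it was zero, then by
Lemma~\ref{lem:reduction} the velocity error stayed zero throughout, and the
counts measure only the convergence of the pressure. We have not carried out
computations ourselves.

\section{Conclusions}

With inherited penalty, the smoothing needed on coarse levels is determined by
the degree and by whether the coarse mesh has a kink. On convex polygons with
parallelogram meshes, doubling gives uniform convergence of divergence free
iterates for $k\ge2$. In the presence of a kink, no smaller factor does so for
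$k=2,3$, and for $k=1$ a uniformly convergent cycle of this type must cost at
least of order $N^{9/8}$. Our upper bounds concern the planar Stokes velocity.
They do not cover the pressure, robustness in $\varepsilon$, or three dimensions.
The exact growth of $\kappa_L$ for $k=3$ and $\theta<1$ on meshes with a kink
also remains open.

\appendix

\section{Proofs of Propositions~\ref{prop:necessary} and~\ref{prop:sufficient}}
\label{app:algebra}

Both proofs are variants of standard subspace correction arguments,
see~\cite{Xu,XZ}. They use that $0\le G\le I$ implies
\begin{gather}
  \label{eq:loss}
  \en e^2-\en{(I-G)e}^2\ge b(Ge,e).
\end{gather}

\begin{proof}[Proof of Proposition~\ref{prop:necessary}]
  Put $\tilde G_j=P_j$ and $\tilde G_\ell=G_\ell$ for $\ell>j$. Given
  $e=e_L\in S_L$, let $e_{\ell-1}=(I-\tilde G_\ell)e_\ell$ for $\ell=L,\dots,j$,
  and let $\Lambda=\en e^2-\en{e_{j-1}}^2$. Since $Ee-e_j\in S_j$, we have
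  $\en{e_{j-1}}\le\en{Ee}$. Hence $\Lambda\ge\en e^2/\kappa_L$.
  By~\eqref{eq:loss}, $\sum_\ell b(\tilde G_\ell e_\ell,e_\ell)\le\Lambda$.
  Therefore
  \begin{gather*}
    \Lambda\le2b(e,e-e_{j-1})=2\sum_{\ell\ge j}b(e,\tilde G_\ell e_\ell)
    \le2\Lambda^{1/2}\Bigl(\sum_{\ell\ge j}b(\tilde G_\ell e,e)\Bigr)^{1/2}.
  \end{gather*}
  As $G_\ell\le m(\ell)D_\ell$, the operator
  $C=P_j+\sum_{\ell>j}m(\ell)D_\ell$ satisfies $C\ge(4\kappa_L)^{-1}I$. Put
  $w=P_jC^{-1}v$ and $\phi_{\ell,\nu}=\eta\,m(\ell)P_{\ell,\nu}C^{-1}v$. These
  functions sum to $v$, and the left side of~\eqref{eq:necessary} equals
  $b(C^{-1}v,v)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sufficient}]
  Let $e_0=v$ and $e_{\ell+1}=(I-G_\ell)e_\ell$, so that $e_{L+1}=E^*v$. Put
  $\Lambda=\en v^2-\en{E^*v}^2$. By~\eqref{eq:loss},
  $\sum_\ell\en{G_\ell e_\ell}^2\le\sum_\ell b(G_\ell e_\ell,e_\ell)\le\Lambda$.
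  Let $v_0=w_0$ and $v_\ell=w_\ell-w_{\ell-1}$. From
  $v=e_\ell+\sum_{i<\ell}G_ie_i$ we obtain
  \begin{align*}
    \en v^2&=\sum_\ell b(e_\ell,v_\ell)+\sum_ib(G_ie_i,P_iv-w_i)\\
    &\le\Lambda^{1/2}\Bigl(\sum_\ell b(G_\ell^{-1}v_\ell,v_\ell)\Bigr)^{1/2}
      +\Lambda^{1/2}K^{1/2}\en v ,
  \end{align*}
  with inverses taken on $S_\ell$. Since $(1-x)^m\le(1+mx)^{-1}$ on $[0,1]$, we
  have $G_\ell^{-1}\le I+(m(\ell)D_\ell)^{-1}$ for $\ell\ge1$. Moreover,
  $\eta\,b(D_\ell^{-1}\phi,\phi)$ is the minimum of $\sum_\nu\en{\phi_\nu}^2$ over
  all patch splittings of $\phi$, see~\cite{XZ}. So Lemma~\ref{lem:split} gives
  \begin{gather*}
    b(G_\ell^{-1}v_\ell,v_\ell)\lesssim\en{v_\ell}^2+t_\ell^{-4}\|v_\ell\|^2 .
  \end{gather*}
  The last term is absent for $\ell=0$, and by~\eqref{eq:interp} it can be
  dropped if $t_\ell\ge1$. Comparing $v_\ell$ with the mutually orthogonal
  functions $(P_\ell-P_{\ell-1})v$, where $P_{-1}=0$, shows that
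  $\sum_\ell\en{v_\ell}^2\lesssim(1+K)\en v^2$. Altogether,
  $\en v^2\lesssim(1+K)\Lambda$. This is the claim, since $\en{E^*}^2=\delta_L$.
\end{proof}

\section{Proof of Lemma~\ref{lem:approx}}
\label{app:approx}

We put $M_s=0$ for $s\ge\frac12$ and $J_0=J_1=0$. Their estimates follow from
Poincar\'e inequalities, as the Hessian of a function in $Z^3$ has mean zero.
From now on let $\ell\ge2$.

\paragraph{Local quadratics.}
For a vertex $\nu$ of $\T_\ell$, let $\Pol_\nu$ be the space of polynomials of
total degree at most two which vanish with their gradient on all boundary faces
containing $\nu$. Let $q_\nu$ be the $L^2(\Omega_{\ell,\nu})$-projection of
$g\in Z^r$ onto $\Pol_\nu$. A polynomial of degree less than $r$ which satisfies
the boundary conditions of $Z^r$ on these faces lies in $\Pol_\nu$. The
compactness argument of Deny and Lions therefore gives
\begin{gather}
  \label{eq:DL}
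  |g-q_\nu|_{i,\Omega_{\ell,\nu}}\lesssim
  h_\ell^{r-i}|g|_{r,\Omega_{\ell,\nu}},\qquad0\le i\le r .
\end{gather}

By a \emph{rule} we mean a linear map from families $(q_\nu)$ of quadratics to
cellwise smooth functions, with two properties. It maps a constant family $q$ to
$q$. On each cell $T$, the derivatives of order $i\le3$ of the result are bounded
by $Ch_\ell^{-i}\max_\nu\|q_\nu\|_{L^\infty(T)}$, where $\nu$ runs over the
vertices within distance $Ch_\ell$ of $T$.

Let $Rg$ be the result of a rule for the projections $q_\nu$ of $g$, and let
$\nu_0$ be a vertex of $T$. Applying~\eqref{eq:DL} along a chain of overlapping
patches gives
$\|q_\nu-q_{\nu_0}\|_{L^\infty(T)}\lesssim h_\ell^{r-1}|g|_{r,\omega_T}$ for the
vertices near $T$. Here $\omega_T$ is a neighborhood of $T$ in $\Omega$ of
diameter $O(h_\ell)$. Since $Rg-q_{\nu_0}$ is the result for the family
$(q_\nu-q_{\nu_0})$, we conclude that
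\begin{gather}
  \label{eq:rule}
  \begin{aligned}
    |g-Rg|_{i,T}&\lesssim h_\ell^{r-i}|g|_{r,\omega_T}&&(0\le i\le r),\\
    \|\nabla^iRg\|_{L^\infty(T)}&\lesssim h_\ell^{r-i-1}|g|_{r,\omega_T}
    &&(r\le i\le3).
  \end{aligned}
\end{gather}

\paragraph{The operators $M_s$.}
Choose $\ell$ with $h_\ell\le s<2h_\ell$, refining beyond level $L$ if necessary.
Take a smooth partition of unity $(\chi_\nu)$ on $\overline\Omega$ such that
$\chi_\nu$ is supported in $\Omega_{\ell,\nu}$, vanishes near all faces not
containing $\nu$, and has derivatives of order $i\le3$ bounded by
$Ch_\ell^{-i}$. Then $M_sg=\sum_\nu\chi_\nu q_\nu$ is given by a rule and lies in
$Z^3$. The estimates for $g\in Z^r$ follow from~\eqref{eq:rule}, because
$T\cap U(d)$ has area $O(dh_\ell)$.

For $v\in S_L$ and $\ell=L$, consider
$|v|^2_{2,\Omega_{L,\nu}}+h^{-1}\sum_{F\ni\nu}\|\jmp{\nabla v}\|_F^2$. This
vanishes only if $v$ coincides on the patch with an affine element of
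$\Pol_\nu$. By scaling, it bounds $h^{-4}\|v-q_\nu\|^2+|q_\nu|_2^2$ on the patch.
With this in place of~\eqref{eq:DL}, the same argument proves the last claim
of~(a).

\paragraph{The operators $J_\ell$.}
We use B-spline quasi-interpolation in the manner of de Boor and Fix~\cite{dBF}.
Let $B_i$ be the $C^1$ quadratic or the $C^2$ cubic B-splines on an interval with
at least four subintervals, with end knots of full multiplicity. Let $c_i(q)$ be
the coefficient of $B_i$ in a polynomial $q$. It is bounded by a multiple of the
maximum of $|q|$ on the support of $B_i$. Let $x_i$ be the end point of this
support which is closer to the boundary of the interval, with ties broken
arbitrarily. For the two quadratic or three cubic B-splines nearest to an end of
the interval, $x_i$ is that end.

Let $k=1$. The \emph{blocks} are the cells of $\T_0$ if there is a kink.
Otherwise $\Omega$ is the only block. On each block, use the quadratic B-splines
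of the grid $\T_\ell$ and put
\begin{gather*}
  J_\ell z=\sum_{i,j}(c_i\otimes c_j)\bigl(q_{(x_i,y_j)}\bigr)\,B_i(x)B_j(y).
\end{gather*}
This is a rule. The trace on a side of a block depends only on the restrictions
to that side of the $q_\nu$ belonging to its vertices. On a uniform partition
with $2^\ell\ge4$ subintervals there are no ties for quadratic B-splines, so
adjacent blocks give the same trace. Along a side on $\partial\Omega$, the first
two rows of coefficients vanish because $q_\nu\in\Pol_\nu$. Hence
$J_\ell z\in S_\ell$, and its gradient jumps only between blocks. On a face $F$
between blocks, $\jmp{\nabla J_\ell z}=\jmp{\nabla(J_\ell z-z)}$. The trace
inequality and~\eqref{eq:rule} bound its squared norm by
$Ch_\ell^3\sum_{T\supset F}|z|_{3,\omega_T}^2$. This proves (b) for $k=1$.

Let $k\ge2$. On each interior face $\Gamma$ of $\T_0$, form the $C^2$ cubic
spline $\xi_\Gamma=\sum_ic_i(q_{x_i}|_\Gamma)B_i$ on the partition given by
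$\T_\ell$. At an end $\nu$ of $\Gamma$ it has the same 2-jet as $q_\nu|_\Gamma$.
At a vertex $\nu$ inside $\Gamma$, add to $q_\nu$ the quadratic Taylor polynomial
of $\xi_\Gamma-q_\nu|_\Gamma$ at $\nu$, extended constantly in the normal
direction, and call the result $\tilde q_\nu$. At all other vertices let
$\tilde q_\nu=q_\nu$. On each cell, let $J_\ell z$ be the bicubic whose value and
derivatives $\partial_x,\partial_y,\partial_x\partial_y$ at each corner $\nu$ are
those of $\tilde q_\nu$. This is a rule. Its result is continuous, equals
$\xi_\Gamma$ on $\Gamma$, and vanishes with its gradient on $\partial\Omega$.

It remains to check the gradient jumps on an interior face of $\T_\ell$. Write
\eqref{eq:kink} and~\eqref{eq:gluing} for this face and $\phi=J_\ell z$. The
function $\chi$ is a cubic. At each end $\nu$ of the face it vanishes and has
derivative $\beta\bigl((\bt\cdot\nabla)^2\tilde q_\nu-g''\bigr)$. Inside a coarse
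cell, $\beta=0$. On a coarse face, the second factor vanishes by the construction
of $\tilde q_\nu$. So $\chi=0$. As $\be^+$ is transversal to the face,
$\jmp{\nabla J_\ell z}=0$, and~\eqref{eq:rule} completes the proof.\qed

\end{document}
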